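# A SHORT PROOF OF THE LOWER BOUND FOR SPHERICAL NEURAL NETWORKS WITH ZONAL FUNCTIONS

Claude

*Autonomous unpublished manuscript*

**Abstract**

A theorem of Chen and Cao states that the distance of the unit ball of $C(\mathbb S^2)$ from the zonal function networks with $n$ neurons is at least $Cn^{-1/4}$. We give an elementary proof, which shows that this distance equals $1$ for every $n$ and every continuous activation function. The proof uses only the Funk–Hecke formula, one determinant and Lagrange interpolation.

2010 *Mathematics subject classification*: 41A25, 41A30.

*Keywords and phrases*: approximation, neural networks, zonal function, lower bound, Hankel determinant.

## 1. Introduction

A zonal function network is a feed-forward neural network on the unit sphere $\mathbb S^2$ of the form

$$g(x)=\sum_{\nu=1}^{n}c_\nu\,\phi(\omega_\nu\cdot x),\qquad x\in\mathbb S^2. \tag{1.1}$$

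The activation function $\phi\in C[-1,1]$ is fixed, while the weights $c_\nu\in\mathbb R$ and the centres $\omega_\nu\in\mathbb S^2$ are free.

Mhaskar et al. [11] obtained upper bounds for approximation by these networks. Chen and Cao [3] gave a further upper bound and, as their main result, a lower bound [3, Theorem 3.3]: the worst-case uniform error $d_n$ over the unit ball of $C(\mathbb S^2)$ satisfies $d_n\ge Cn^{-1/4}$. They embed the Fourier–Laplace coefficients of the networks in a polynomial manifold. They then apply a theorem of Maiorov [10, Theorem 4] on the distance of sign vectors from such manifolds, whose hypotheses they check in an appendix. That theorem rests on counting sign patterns of real polynomials in the manner of Warren [13]. Polynomial manifolds also underlie the lower bounds for translates on the torus in [5, 6]. Related results are due to Lin et al. [9] for Sobolev classes on the sphere and to Almira et al. [1] for continuous functions on Euclidean domains.

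The last step in [3] rescales a squared distance by $s^{-5/2}$, where $s\asymp n$, although the correct factor is $s^{-5}$. The argument as written therefore gives only $d_n\ge Cn^{-3/2}$. One can repair it with the general inequality $d_{m+n}\le d_md_n$ of Almira and Oikhberg [2, Section 4], which turns any polynomial lower bound into $d_n=1$. This route still depends on Maiorov's theorem.

This paper proves $d_n=1$ directly, with no counting argument and no parameters to balance. We write down a homogeneous polynomial on $C(\mathbb S^2)$ of arbitrarily large degree, whose degree in the direction of any network is at most $n$. A function that nearly maximizes this polynomial on the unit ball cannot be close to a network.

The ingredients are classical. As in [3], we test networks against spherical harmonics. The low rank of the Hankel matrix of an exponential sum goes back to Prony and Kronecker. It was used for other lower bounds by Goldman and Yomdin [8] and, with rescaled coefficients as here, by Cottier and Chabaud [4]. Maximizing a determinant over a unit ball is the device behind Auerbach's lemma, and the linear version of our argument is the usual duality proof of Riesz's lemma.

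## 2. Preliminaries

We write $\mu$ for the surface measure on $\mathbb S^2$, of total mass $4\pi$, and $C(\mathbb S^2)$ for the real continuous functions with the supremum norm $\|\cdot\|_\infty$. Let $H_l$ consist of the restrictions to $\mathbb S^2$ of the homogeneous harmonic polynomials of degree $l$. Let $P_l$ be the Legendre polynomial of degree $l$, with $P_l(1)=1$. The Funk–Hecke formula [7] states that, for real or complex $Y\in H_l$ and $\omega\in\mathbb S^2$,

$$\int_{\mathbb S^2}\phi(\omega\cdot x)Y(x)\,d\mu(x)=\lambda_lY(\omega),\qquad \lambda_l=2\pi\int_{-1}^1\phi(t)P_l(t)\,dt. \tag{2.1}$$

We need only one harmonic of each degree, namely $z^l$, where $z(x)=x_1+ix_2$. Put

$$m_l(f)=\int_{\mathbb S^2}f\,z^l\,d\mu,\qquad l=0,1,2,\dots,$$

so that $|m_l(f)|\le4\pi\|f\|_\infty$. For the network (1.1), formula (2.1) gives

$$m_l(g)=\lambda_l\sum_{\nu=1}^nc_\nu\,z(\omega_\nu)^l. \tag{2.2}$$

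In spherical coordinates $z=e^{i\psi}\sin\theta$, so integration in $\psi$ shows that, for $l,r\ge0$,

$$m_l(\operatorname{Re}z^r)\ne0\quad\text{if and only if}\quad l=r. \tag{2.3}$$

Finally, Lagrange interpolation at $n+1$ fixed points of $[1/2,1]$ gives a constant $C_n$, depending only on $n$, such that every complex polynomial $p$ of degree at most $n$ satisfies

$$|p(0)|\le C_n\max_{1/2\le t\le1}|p(t)|. \tag{2.4}$$

## 3. The estimate of the approximation error

Let $\Phi_{\phi,n}$ be the set of all networks (1.1), let $\mathbb M=\{f\in C(\mathbb S^2)\mid\|f\|_\infty\le1\}$, and set

$$d_n=\operatorname{dist}(\mathbb M,\Phi_{\phi,n},C(\mathbb S^2))=\sup_{f\in\mathbb M}\ \inf_{g\in\Phi_{\phi,n}}\|f-g\|_\infty .$$

**Lemma 3.1.** *For every integer $N\ge1$ there is a map $Q:C(\mathbb S^2)\to\mathbb C$ with the following properties.*

(A) *$Q(tf)=t^NQ(f)$ for all $t\in\mathbb R$ and $f\in C(\mathbb S^2)$, and $\sup_{f\in\mathbb M}|Q(f)|=1$.*

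(B) *For all $f\in C(\mathbb S^2)$ and $g\in\Phi_{\phi,n}$, the function $t\mapsto Q(f-tg)$ is a polynomial of degree at most $n$.*

**Proof.** If $\lambda_l=0$ for some $l$, take $Q(f)=m_l(f)^N$. By (2.2), $Q(f-tg)$ does not depend on $t$, and by (2.3), $Q\not\equiv0$.

Otherwise, take

$$Q(f)=\det A(f),\qquad A(f)=\Big(\frac{m_{j+k}(f)}{\lambda_{j+k}}\Big)_{j,k=0}^{N-1}.$$

By (2.2), the $(j,k)$ entry of $A(g)$ is $\sum_{\nu=1}^nc_\nu z(\omega_\nu)^jz(\omega_\nu)^k$, so $A(g)$ has rank at most $n$. Expand $Q(f-tg)=\det(A(f)-tA(g))$ by linearity in each column. The coefficient of $t^r$ is a sum of determinants containing $r$ columns of $-A(g)$, and so it vanishes for $r>n$. This proves (B). By (2.3), the nonzero entries of $A(\operatorname{Re}z^{N-1})$ are exactly those on the antidiagonal $j+k=N-1$. Hence $Q\not\equiv0$.

In both cases $Q$ is homogeneous of degree $N$, bounded on $\mathbb M$ and not identically zero. Dividing it by $\sup_{\mathbb M}|Q|$ gives (A). □

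**Theorem 3.2.** *For every $\phi\in C[-1,1]$ and every $n\ge1$,*

$$\operatorname{dist}(\mathbb M,\Phi_{\phi,n},C(\mathbb S^2))=1.$$

*In particular, the lower bound $Cn^{-1/4}$ of* [3, Theorem 3.3] *holds with $C=1$.*

**Proof.** Since $0\in\Phi_{\phi,n}$, we have $d_n\le1$. Suppose that $d_n<\delta<1$. Given $N$, take $Q$ from Lemma 3.1. Choose $f\in\mathbb M$ with $|Q(f)|\ge1/2$, and then $g\in\Phi_{\phi,n}$ with $\|f-g\|_\infty\le\delta$. For $1/2\le t\le1$,

$$\|f-tg\|_\infty\le(1-t)\|f\|_\infty+t\|f-g\|_\infty\le\frac{1+\delta}{2}.$$

By (B), inequality (2.4) applies to $p(t)=Q(f-tg)$. By (A), $|p(t)|\le\|f-tg\|_\infty^N$. Therefore

$$\frac12\le|p(0)|\le C_n\max_{1/2\le t\le1}|p(t)|\le C_n\Big(\frac{1+\delta}{2}\Big)^N .$$

Neither $C_n$ nor $\delta$ depends on $N$, so letting $N\to\infty$ gives a contradiction. □

## 4. Conclusion

In the worst case over the unit ball of $C(\mathbb S^2)$, networks with a fixed number of neurons approximate no better than the zero function. The proof uses no property of the supremum norm beyond the norm axioms and the boundedness of each $m_l$. It therefore also applies to the unit ball of $L^p(\mathbb S^2)$, $1\le p\le\infty$, with $\phi\in L^p[-1,1]$ and the error measured in $L^p$. It does use the fact that all neurons share one activation function, as in [3]. We make no claim about sharp rates on smoothness classes.

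## Appendix

The upper bound [3, Theorem 3.1] is independent of the lower bound and is not used above. For completeness, we give a short proof of a corrected form of it. The construction follows [3, 11].

Assume that no $\lambda_l$ vanishes, and let $N\ge2$ and $L=\lfloor N/2\rfloor$. Write $E_k$ for the error of best uniform approximation by polynomials of degree at most $k$. Sloan's filtered de la Vallée-Poussin operator $V_L$ [12] multiplies the component of $f$ in $H_l$ by a number in $[0,1]$, which is zero for $l\ge2L$. It satisfies $\|f-V_Lf\|_\infty\le CE_L(f)$ for $f\in C(\mathbb S^2)$, with an absolute constant $C$.

Write $V_Lf=\sum_{l=0}^Nv_l$ with $v_l\in H_l$. For each $l$, fix a quadrature rule with nodes $\xi\in X_l$ and weights $a_{l,\xi}\ge0$ that is exact up to degree $N+l$, and put

$$T_Nf(x)=\sum_{l=0}^N\frac1{\lambda_l}\sum_{\xi\in X_l}a_{l,\xi}\,v_l(\xi)\,\phi(x\cdot\xi).$$

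This is the network of [3] without an extra factor $(2l+1)/(4\pi)$, which the projection onto $H_l$ already contains. We claim that

$$\|T_Nf-f\|_\infty\le CE_L(f)+4\sqrt{\pi(N+1)}\;E_N(\phi)\max_{0\le l\le N}|\lambda_l|^{-1}\,\|f\|_2. \tag{A.1}$$

Fix $x$ and consider the functionals

$$R_l(u)=\sum_{\xi\in X_l}a_{l,\xi}\,v_l(\xi)\,u(x\cdot\xi)-\int_{\mathbb S^2}v_l(y)\,u(x\cdot y)\,d\mu(y),\qquad u\in C[-1,1].$$

Each $R_l$ vanishes on polynomials of degree at most $N$. Its norm is at most $4\sqrt\pi\,\|v_l\|_2$, by the Cauchy–Schwarz inequality and the exactness of the rule for $1$ and $v_l^2$. Hence $|R_l(\phi)|\le4\sqrt\pi\,E_N(\phi)\|v_l\|_2$. By (2.1), $T_Nf(x)-V_Lf(x)=\sum_lR_l(\phi)/\lambda_l$. Since $\sum_l\|v_l\|_2\le\sqrt{N+1}\,\|f\|_2$, inequality (A.1) follows.

The bound printed in [3] has $(N+1)\|f\|^2$ in place of $\sqrt{N+1}\,\|f\|_2$. The square cannot be correct, since taking $f\equiv\varepsilon$ and letting $\varepsilon\to0$ would make the constant $1$ a network (1.1). By (2.1), the discrete measure $\sum_\nu c_\nu\delta_{\omega_\nu}$ would then annihilate every $H_l$ with $l\ge1$. It would thus be a multiple of $\mu$, and hence zero, a contradiction.
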